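# Optimal Error Probabilities for Hammerstein System Identification in Heavy-Tailed Coloured Noise

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The paper determines how small the probability of a gross error can be made when a bounded, locally Lipschitz non-linearity of a stable Hammerstein system is estimated at a point from $N$ measurements. The input is i.i.d., with density bounded away from zero near that point. The noise is independent of the input and comes from stable linear filtering of i.i.d. innovations with finite variance. For a centred non-linearity, Hasiewicz bounded this probability by $O(N^{-2/3})$, in white and coloured noise alike. We show that the best exponent is 2 when the noise filter is unknown. One algorithm attains $o(N^{-2})$ for every system covered by his bound, and no algorithm attains any prescribed order $o(N^{-2})$ for all of them. If the filter and bounds on the system are known, the probability can be made exponentially small. In the minimax sense, knowing the noise covariance is no substitute for knowing the filter. For a fixed innovation law and an unknown filter, the minimax error probability decays exponentially if and only if the innovations have an exponential moment.

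KEY WORDS: Hammerstein system; non-parametric identification; coloured noise; heavy tails; minimax lower bounds

## 1. INTRODUCTION

In this paper we ask how reliably the static characteristic of a Hammerstein system can be recovered from a finite record. Reliability is measured by the probability that an estimate misses the true value by a given amount.

Non-parametric identification of these systems goes back to Greblicki and Pawlak [2]. Hasiewicz [1] analysed a Haar estimate in noise of finite variance, and his Theorem 2 has two parts. The error is $O(N^{-1/3})$ in probability, which is the optimal order [3]. The probability of exceeding a fixed relative error is $O(N^{-2/3})$. He stresses that neither statement depends on the colour of the noise. Later work on regression with random design points the same way. Short-range dependence of Gaussian errors does not slow the minimax mean square rate [4], and prewhitening of invertible noise improves the constant [5].

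For independent observations, the second part is far from optimal. Finite variance permits exponentially small error probabilities for a mean [6], and Ben-Hamou and Guyader [7] proved the same for Lipschitz regression. For heavy-tailed linear processes, polynomial deviation bounds are known for sums and for particular estimates [8, 9]. They do not tell whether a better estimate could remove the polynomial term, as it can for independent data.

We prove that it cannot, and we find the size of that term. Throughout, the characteristic is bounded and locally Lipschitz, its additive constant is fixed by a normalization, and the i.i.d. input has a density bounded below near the point of estimation. The dynamics and the noise filter are stable. The innovations are i.i.d., have finite variance and are independent of the input.

1. For an unknown noise filter, the bound $O(N^{-2/3})$ of Reference 1 can be improved to $o(N^{-2})$ and no further. The lower bound holds for filters arbitrarily close to the identity.
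2. Suppose that the characteristic vanishes at the origin and that the local conditions also hold there. The minimax probability of an error $t$ is then of order $e^{-\Theta(Nt^3)}+N^{-2}t^{-3}$, for $t$ between $N^{-1/3}$ and a constant. Consequently, the minimax rate in the $p$th mean is $N^{-1/3}$ exactly when $p\le6$.
3. For a fixed innovation law, exponential reliability uniformly over the filters is possible if and only if the law has an exponential moment.
4. For every known filter, invertible or not, finite variance and known bounds on the system suffice for exponential reliability. In contrast, the minimax order $N^{-2}$ persists when the noise is only known to be uncorrelated.

I know of no earlier results of these forms. Several tools are borrowed. Empirical characteristic functions are an old device in regression [10]. That a random design protects against arbitrary noise independent of it is central to Reference 11. The role of a single large innovation is familiar from Reference 8. Two-point bounds at high confidence are treated systematically in Reference 12, weighted countable lists come from minimum complexity estimation [13], and all-pass filters are a standard source of uncorrelated but dependent noise [14]. The main new step is to let one large innovation turn the unknown filter coefficients themselves into noise that masks the whole record.

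Section 2 states the problem and Section 3 collects standard inequalities. Section 4 gives the algorithm. Section 5 establishes the exponent 2, Section 6 the minimax rates, and Section 7 the effect of prior knowledge of the noise. Section 8 lists conclusions and limitations. Upper bounds are proved in Appendix A and lower bounds in Appendix B.

## 2. THE HAMMERSTEIN SYSTEM

The system is
$$y_k=\sum_{p=0}^\infty\lambda_pR(x_{k-p})+z_k,\qquad z_k=\sum_{p=0}^\infty\omega_p\varepsilon_{k-p},$$
with absolutely summable $\{\lambda_p\}$ and $\{\omega_p\}$. The two-sided sequences $\{x_k\}$ and $\{\varepsilon_k\}$ are i.i.d. and independent of each other. The input has density $f$, and $E\varepsilon_1=0$, $E\varepsilon_1^2<\infty$.

A shift $d\ge0$ with $c=\lambda_d\ne0$ is given, and the data are $(x_k,y_{k+d})$, $k=1,\dots,N$. Put $Y_k=y_{k+d}$, $\mu=cR$ and $\gamma_p=\lambda_{p+d}/c$. After relabelling the noise,
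$$Y_k=\sum_{p=-d}^\infty\gamma_p\mu(x_{k-p})+z_k,\qquad\gamma_0=1. \tag{2.1}$$
We estimate $\theta=\mu(x)$ at a fixed point $x$. For some $K\ge1$ we assume:

(*a*) $\sup|\mu|\le K$, $\sum|\gamma_p|\le K$ and $\sum|\omega_p|\le2$. The last condition can always be met by rescaling the innovations.

(*b*) The point $x$ is *regular*: $f(v)\ge1/K$ and $|\mu(v)-\mu(x)|\le K|v-x|$ whenever $|v-x|\le1/K$.

(*c*) The characteristic is either *centred*, meaning that $E\mu(x_1)=0$, or *anchored*, meaning that $\mu(0)=0$ and the point $0$ is regular. It is known which case applies.

By *conditions (H)* we mean those of Theorem 2 in Reference 1. The input has finite variance, $f$ and $R$ are bounded and are Lipschitz at $x$, $f(x)>0$, and $ER(x_1)=0$. We add $R(x)\ne0$, so that relative errors are defined. These conditions imply (*a*)–(*c*), in the centred case, for some $K$.

Let $R_N$ be the Haar estimate, that is, the average of those $Y_k$ for which $x_k$ lies in the dyadic cell of scale $[\frac13\log_2N]$ containing $x$ (with $0/0=0$). The cited theorem states that under (H), for each $\delta>0$,
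$$P\{|R_N-\theta|>\delta|\theta|\}=O(N^{-2/3}),\qquad R_N-\theta=O(N^{-1/3})\ \text{ in probability}. \tag{2.2}$$

For the uniform results of Sections 6 and 7, fix $x\ne0$, a constant $K\ge\max(4|x|,1/|x|)$ and one of the two cases in (*c*). Put $\bar t=\min(1,|x|)$. For a family $\mathcal F$ of innovation laws, define
$$P_N(t;\mathcal F)=\inf_T\ \sup\ P\{|T-\theta|\ge t\}. \tag{2.3}$$
The infimum is over all estimates. The supremum is over all $f,\mu,\gamma,\omega$ satisfying (*a*)–(*c*) and all laws in $\mathcal F$. We write $\mathcal F_q$ for the zero-mean laws with $E|\varepsilon_1|^q\le1$, and set
$$r=3\ \text{ in the anchored case},\qquad r=5\ \text{ in the centred case}.$$
The letters $C$ and $\kappa$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $x,K,d,q$.

## 3. AUXILIARY INEQUALITIES

We use three classical facts.

*Freedman's inequality* [15]. If real martingale differences satisfy $|X_k|\le2$ and their conditional variances sum to at most $V$, then for $y>0$
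$$P\Big\{\Big|\sum X_k\Big|\ge y\Big\}\le2\exp\Big(-\frac{y^2}{2V+4y}\Big). \tag{3.1}$$

*The Fuk–Nagaev inequality* (Reference 16, Corollary 1.8). For independent zero-mean $X_j$, $q\ge2$ and $y>0$,
$$P\Big\{\sum X_j>y\Big\}\le\frac{C_q}{y^q}\sum E|X_j|^q+\exp\Big(-\frac{y^2}{C_q\sum EX_j^2}\Big). \tag{3.2}$$
It extends to convergent series by passing to the limit.

*Le Cam's inequality* (Reference 17, Lemma 2.3). Every test between two equally likely densities $p_+$ and $p_-$ errs with probability at least
$$\frac14\Big(\int\sqrt{p_+p_-}\Big)^2. \tag{3.3}$$

The size of the noise will be controlled through
$$w_j=\sum_{k=1}^N|\omega_{k-j}|,\qquad W=\frac1N\sum_{j\le N}w_j|\varepsilon_j|,$$
where $\omega_p=0$ for $p<0$. By (*a*) and (2.1),
$$w_j\le2,\qquad\sum_jw_j\le2N,\qquad S_N:=\frac1N\sum_{k=1}^N|Y_k|\le K^2+W. \tag{3.4}$$

## 4. IDENTIFICATION ALGORITHM

Let $B$ be the dyadic cell $[n2^{-m},(n+1)2^{-m})$ containing $x$. Let $B_0$ be the cell of the same scale containing $0$ in the anchored case, and let $B_0=\mathbb R$ in the centred case. We form the Haar coefficients of $e^{iuY_k}$ instead of $Y_k$ and compare their phases:
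$$a_N(A,u)=\sum_{\{k:\,x_k\in A\}}e^{iuY_k},\qquad T_N(u,m)=\frac1u\operatorname{Arg}\Big(a_N(B,u)\,\overline{a_N(B_0,u)}\Big). \tag{4.1}$$
Here $\operatorname{Arg}\in(-\pi,\pi]$ and $\operatorname{Arg}0=0$. The noise multiplies both coefficients by nearly the same complex number, whose phase cancels in (4.1).

**Lemma 1**

Assume (*a*)–(*c*), but let $\{z_k\}$ in (2.1) be an arbitrary deterministic sequence. Let $0<t\le1$ and
$$2^{-m}\le\frac t{8K},\qquad0<u\le u_0:=\begin{cases}1/(8K^2)&\text{(anchored)},\\ t/(8K^2)&\text{(centred)}.\end{cases} \tag{4.2}$$
Then
$$P\{|T_N(u,m)-\theta|\ge t,\ uS_N\le1/4\}\le C\exp(-\kappa N2^{-m}u^2t^2).$$

*Proof:* Appendix A, part A.

Since the noise is independent of the input, the lemma applies conditionally on the innovations. We select $u$ and $m$ in two ways.

*Rule 1 ($K$ and $t$ given).* Take the least $m$ allowed by (4.2), and the largest $u$ among $u_0,u_0/2,u_0/4,\dots$ with $uS_N\le1/4$. Part B of Appendix A shows that the resulting estimate $T_N$ satisfies
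$$P\{|T_N-\theta|\ge t\}\le Ce^{-\kappa Nt^r}+C\,E\exp\Big(-\frac{\kappa Nt^3}{(1+W)^2}\Big). \tag{4.3}$$

*Rule 2 (no constants given).* Let $J$ be the least integer with $2^J\ge4S_N+N^{1/4}$. Take $u=2^{-J}$ and $m=\lfloor\frac13\log_2(Nu^2)\rfloor$, and call the result $T_N^*$. We use it to guard the Haar estimate:
$$\hat R_N=\begin{cases}R_N&\text{if }|R_N-T_N^*|\le N^{-1/11},\\T_N^*&\text{otherwise.}\end{cases} \tag{4.4}$$

Both rules take $O(N)$ operations.

## 5. THE BEST EXPONENT

We first improve the probability bound in (2.2) without adding assumptions.

**Theorem 1**

For every system satisfying (H) and every $\delta>0$,
$$P\{|\hat R_N-\theta|>\delta|\theta|\}=o(N^{-2}).$$
Moreover $P\{\hat R_N=R_N\}\to1$, so that $\hat R_N-\theta=O(N^{-1/3})$ in probability.

*Proof:* Appendix A, part C.

The exponent has a simple source. A summable filter may have $2N$ unknown coefficients of order $1/N$. An innovation of order $N^{3/2}$, arriving shortly before the experiment, then adds an unknown disturbance of order $\sqrt N$ to every output. This is too much for $N$ measurements to average out. Finite variance allows such an event a probability of order $N\cdot N^{-3}$.

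The next lemma makes the argument exact. Write $\bar F(M)=P\{|\varepsilon_1|\ge M\}$, and let $U_1,U_2,\dots$ be i.i.d. with density $\cos^2(\pi s/2)$ on $[-1,1]$.

**Lemma 2**

Fix $f$, dynamics with $\sum|\gamma_p|\le K$, an innovation law, a bounded function $g$, a summable filter $\omega^\circ$ and $\eta>0$. In (2.1), let $\mu=\pm g$ with a fair random sign, and let
$$\omega_p=\omega_p^\circ+\frac\eta{2N}U_p\quad(1\le p\le2N),\qquad\omega_p=\omega^\circ_p\quad\text{otherwise}. \tag{5.1}$$
The sign, the $U_p$, the inputs and the innovations are independent. Suppose that $M>0$, $\bar F(M)>0$ and
$$M\ge12N\,E|\varepsilon_1|,\qquad\eta M\ge4\pi KN\sup|g|. \tag{5.2}$$
Then there is an event $\Omega$, defined by $N$, $M$ and the innovations alone, with $P(\Omega)\ge N\bar F(M)/2$. Given $\Omega$, every guess of the sign is wrong with probability at least
$$\frac14\exp\Big(-\frac{32\pi^2K^2N^3\,Eg^2(x_1)}{\eta^2M^2}\Big). \tag{5.3}$$
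This holds even if the guess uses all inputs and all innovations, besides $Y_1,\dots,Y_N$.

*Proof:* Appendix B, part A.

The bound (2.2) concerns a system that stays fixed as $N$ grows. We therefore give a converse of the same kind.

**Theorem 2**

Let $f$, $R$ and $\{\lambda_p\}$ satisfy (H), let $0<\eta\le1$, and let $0<\alpha_N\to0$. There is a symmetric innovation law of variance one with the following property. For every sequence of estimates $T_N$, one can choose the characteristic $R$ or $-R$, and a filter with $\omega_0=1$ and $\sum_{p\ge1}|\omega_p|\le\eta$, so that
$$\limsup_{N\to\infty}\frac{P\{|T_N-\theta|\ge|\theta|\}}{\alpha_NN^{-2}}=\infty.$$

*Proof:* Appendix B, part B.

Thus Theorem 1 cannot be improved. The obstacle remains when the input density, the dynamics and the innovation law are known and the characteristic is known up to its sign. In particular, greater smoothness of $R$ does not remove it.

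## 6. MINIMAX RATE OF CONVERGENCE

We now let the tolerated error vary with $N$ and admit higher moments.

**Theorem 3**

Let $q\ge2$ and $N^{-1/3}\le t\le\bar t$. Then
$$\kappa\Big(e^{-CNt^3}+\frac{N^{1-q}}{(Nt^3)^{q/2}}\Big)\le P_N(t;\mathcal F_q)\le C\Big(e^{-\kappa Nt^r}+\frac{N^{1-q}}{(Nt^3)^{q/2}}\Big). \tag{6.1}$$
The upper bound is attained by Rule 1.

*Proof:* Appendix A, part D, and Appendix B, part C.

For fixed $t$ the order is $N^{1-3q/2}$ under either normalization. In the anchored case the two bounds agree, up to the values of the constants, on the whole range. In the centred case they agree for $t\ge C(\log N/N)^{1/5}$.

For $q=2$ and anchored characteristics, (6.1) says that the best accuracy guaranteed with probability $1-\alpha$ is of order
$$\Big(\frac{\log(1/\alpha)}N\Big)^{1/3}+\Big(\frac1{N^2\alpha}\Big)^{1/3},$$
provided that $\alpha$ and this quantity are below a suitable constant. For independent data only the first term is present, down to exponentially small $\alpha$ [7]. Here the second term takes over once $\alpha$ falls below the order $1/(N\log N)$. The effect is also visible in moments of the error.

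**Corollary**

In the anchored case, over the class defining $P_N(t;\mathcal F_2)$, for each fixed $p>0$,
$$\inf_T\sup E|T-\theta|^p\asymp N^{-p/3}+N^{-2}\qquad(N\to\infty).$$
Hence the minimax rate in the $p$th mean is $N^{-1/3}$ if and only if $p\le6$.

*Proof:* For the lower bound, apply Markov's inequality and (6.1) at $t=N^{-1/3}$ and $t=\bar t$.

For the upper bound we intersect confidence intervals, as in Reference 6. For each $t_l=2^lN^{-1/3}\le\bar t$, $l\ge0$, let $I_l$ be the closed interval of radius $t_l$ around the estimate of Rule 1. Take the least $l$ for which $\bigcap_{j\ge l}I_j$ is non-empty. Let $T$ be the midpoint of this intersection, projected onto $[-K,K]$.

If every interval contains $\theta$, the error is at most $2N^{-1/3}$. Otherwise let $l$ be the largest index with $\theta\notin I_l$. The error is then at most $2t_{l+1}$, or at most $2K\le Ct_l$ if $l$ is the last index. So, with constants depending also on $p$,
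$$E|T-\theta|^p\le CN^{-p/3}+C\sum_lt_l^p\big(e^{-\kappa8^l}+N^{-2}t_l^{-3}\big)\le C(N^{-p/3}+N^{-2}).\qquad\square$$

The next theorem covers tails lighter than any power. Its constants may depend on the innovation law, on $t$ and on $\psi$.

**Theorem 4**

Fix $0<t\le\bar t$ and an innovation law $F$ with mean zero and finite variance. Write $P_N=P_N(t;\{F\})$.

(*i*) $\limsup N^{-1}\log P_N<0$ if and only if $Ee^{s|\varepsilon_1|}<\infty$ for some $s>0$.

(*ii*) Let $\psi$ be continuous, concave and increasing to infinity, with $\psi(0)=0$. If $-\log\bar F(M)\asymp\psi(M)$ as $M\to\infty$, then
$$-\log P_N\asymp\psi(M_N),\qquad\text{where }M_N^2\,\psi(M_N)=N^3.$$

*Proof:* Appendix A, part D, and Appendix B, part C.

For example, tails $\exp(-M^\beta)$ with $0<\beta\le1$ give $P_N=\exp(-\Theta(N^{3\beta/(2+\beta)}))$.

## 7. KNOWN FILTER AND KNOWN COVARIANCE

The polynomial term disappears when the filter is known, whatever dependence that filter creates.

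**Theorem 5**

Let a filter with $\sum|\omega_p|\le2$ be given, and let $0<t\le\bar t$. There is an estimate $T$, constructed from this filter, $K$ and $t$, such that
$$P\{|T-\theta|\ge t\}\le Ce^{-\kappa Nt^r}$$
for all systems that satisfy (*a*)–(*c*), have this filter and have innovation law in $\mathcal F_2$. The constants do not depend on the filter.

*Proof:* Appendix A, part E.

No invertibility or decay rate of the filter is required. In the anchored case the bound has the same form as the optimal bound for white Gaussian noise. The construction in the Corollary then gives the rate $N^{-1/3}$ in every $p$th mean.

One might expect the noise covariance to serve as well as the filter. It does not, even when it is the covariance of white noise.

**Theorem 6**

Restrict the supremum in $P_N(t;\mathcal F_2)$ to systems with $Ez_k^2=1$ and $Ez_kz_l=0$ for $k\ne l$. For all sufficiently large $N$ and all $N^{-1/3}\le t\le\bar t$, the lower bound in (6.1), with $q=2$, remains valid.

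*Proof:* Appendix B, part D.

## 8. CONCLUDING REMARKS

Under the assumptions of Section 2, the insensitivity to coloured noise found in Reference 1 holds for errors of typical size, but fails for the optimal probability of a gross error. The findings are these.

1. A linear-time safeguard raises the exponent $2/3$ to $2$ and leaves the Haar estimate unchanged with probability tending to one.
2. For an unknown stable filter, no algorithm does better. Uniform exponential reliability requires an exponential moment of the innovations.
3. Knowing the filter restores exponential reliability under finite variance. Knowing only the covariance does not, in the minimax sense.

The results have the following limitations.

1. The characteristic is bounded, as in Theorem 2 of Reference 1.
2. For centred characteristics, the bounds (6.1) need not match when $t$ is below the order $(\log N/N)^{1/5}$.
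3. The estimate of Theorem 5 searches an exponentially long list.
4. Theorem 2 holds along a subsequence, and the unfavourable systems of Theorems 3, 4 and 6 depend on $N$. The polynomial lower bounds use filters of unbounded order. Nothing is claimed about lower bounds for filters of a known finite order.

## APPENDIX A

### A. Proof of Lemma 1

Write $Y_k=\mu(x_k)+\nu_k+\xi_k$, where
$$\nu_k=\sum_{p=-d}^{-1}\gamma_p\mu(x_{k-p}),\qquad\xi_k=\sum_{p\ge1}\gamma_p\mu(x_{k-p})+z_k.$$
For $A\in\{B,B_0\}$ put
$$f_A=P\{x_1\in A\},\quad\Phi_A=E\{e^{iu\mu(x_1)}\mid x_1\in A\},\quad\chi=Ee^{iu\nu_1},\quad D=\frac\chi N\sum_{k=1}^Ne^{iu\xi_k}.$$
By (*b*), (*c*) and (4.2),
$$f_A\ge2^{-m}/K,\qquad|\Phi_B-e^{iu\theta}|\le ut/8,\qquad|\Phi_{B_0}-1|\le ut/8. \tag{A.1}$$
In the centred case the last bound follows from $|\Phi_{\mathbb R}-1|\le u^2K^2/2$.

With $I_A$ the indicator of $A$,
$$a_N(A,u)-Nf_A\Phi_AD=\sum_{k=1}^N\Big[I_A(x_k)e^{iu(\mu(x_k)+\nu_k)}-f_A\Phi_A\chi\Big]e^{iu\xi_k}. \tag{A.2}$$
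The bracket is a function of $x_k,\dots,x_{k+d}$. It has mean zero, modulus at most 2 and second absolute moment at most $f_A$. The variable $\xi_k$ depends only on inputs before time $k$. Hence the terms in each residue class of $k$ modulo $d+1$ are martingale differences.

Apply (3.1) to the real and imaginary parts of the $d+1$ subsums, with $V=Nf_A$ and $y=Nf_Aut/(32(d+1))$. Outside an event of probability at most $C\exp(-\kappa N2^{-m}u^2t^2)$, the modulus of (A.2) is at most $Nf_Aut/16$ for both sets $A$.

Suppose also that $uS_N\le1/4$. Since $|\nu_k|\le K^2$ and $|\xi_k|\le|Y_k|+K^2$,
$$|D-1|\le u(2K^2+S_N)\le1/2.$$
Together with (A.1), this gives
$$a_N(B,u)=Nf_BD\,e^{iu\theta}(1+\delta_1),\qquad a_N(B_0,u)=Nf_{B_0}D\,(1+\delta_0),$$
with $|\delta_0|,|\delta_1|\le ut/4$. Each factor $1+\delta_j$ has argument at most $\arcsin(ut/4)\le\pi ut/8$ in modulus. As $u|\theta|+\pi ut/4<\pi$, there is no reduction modulo $2\pi$ in (4.1). Therefore $|T_N(u,m)-\theta|\le\pi t/4<t$. $\square$

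### B. Proof of (4.3)

Condition on the innovations. Let $u_*$ be the largest of the numbers $u_02^{-j}$, $j\ge0$, with $u_*(K^2+W)\le1/4$. Then
$$u_*\ge\min\Big\{u_0,\frac1{8(K^2+W)}\Big\}.$$
By (3.4), Rule 1 selects some $u\ge u_*$. It also has $2^{-m}>t/(16K)$.

Summing Lemma 1 over the possible values of $u$ bounds the conditional error probability by $C\sum_{j\ge0}\exp(-4^js)$, where $s=\kappa Nt^3u_*^2$. For $s\ge1$ this is at most $Ce^{-s}$. For $s<1$ the bound $Ce^{-s}$ is trivial. Inserting the lower bound on $u_*$ and taking expectations proves (4.3). $\square$

### C. Proof of Theorem 1

Constants in this part may depend on the system. Put $n_j=N4^{-j}$ and consider those $j$ with $2^j\ge N^{1/4}$. On $\{J=j\}$, Rule 2 has
$$uS_N\le1/4,\qquad u\le n_j^{-1/4},\qquad n_j^{-1/3}\le2^{-m}<2n_j^{-1/3}.$$
If $n_j$ exceeds a constant $n_0(K)$, then (4.2) holds with $t=n_j^{-1/5}$. The bound in Lemma 1 is then at most $C\exp(-\kappa n_j^{4/15})$.

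Let $J_*$ be the least integer with $2^{J_*}\ge4(K^2+W)+N^{1/4}$, and let $n_*=n_{J_*}$. These depend only on the innovations, and
$$J\le J_*,\qquad1/n_*\le4(4K^2+4W+N^{1/4})^2/N. \tag{A.3}$$
Summing over $j\le J_*$ gives
$$P\{|T_N^*-\theta|\ge n_*^{-1/5}\mid\varepsilon\}\le Cn_*^{-5}, \tag{A.4}$$
where $C$ is enlarged to cover $n_*\le n_0$. Consequently, for each fixed $t>0$,
$$P\{|T_N^*-\theta|\ge t\}\le C_t\,E\min(1,n_*^{-5}).$$

Fix $A>0$. Put $W'=N^{-1}\sum_jw_j(|\varepsilon_j|-A)_+$ and $\Delta=|W'-EW'|$. By (3.4) and independence,
$$W\le2A+2E|\varepsilon_1|+\Delta,\qquad E\Delta^2\le\frac4NE(|\varepsilon_1|-A)_+^2.$$
For large $N$, (A.3) therefore yields $1/n_*\le32N^{-1/2}+128\Delta^2/N$. Since $\min(1,(a+b)^5)\le32a^5+2b$ for $a,b\ge0$,
$$P\{|T_N^*-\theta|\ge t\}\le C_t\big(N^{-5/2}+N^{-2}E(|\varepsilon_1|-A)_+^2\big),$$
with $C_t$ independent of $A$. Letting $N\to\infty$ and then $A\to\infty$ shows that the left side is $o(N^{-2})$. The first claim follows because $|\hat R_N-T_N^*|\le N^{-1/11}$.

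As $EW\le2E|\varepsilon_1|$, (A.3) and (A.4) also give $T_N^*-\theta=O(N^{-1/10})$ in probability. By (2.2), the first alternative in (4.4) has probability tending to one. $\square$

### D. Upper Bounds in Theorems 3 and 4

*1. Moment conditions.* For a law in $\mathcal F_q$ we have $EW\le2$. Apply (3.2) to $w_j(|\varepsilon_j|-E|\varepsilon_j|)$ and use (3.4). For $\sigma\ge1$,
$$P\{W>2+\sigma\}\le CN^{1-q}\sigma^{-q}+e^{-\kappa N\sigma^2}\le CN^{1-q}\sigma^{-q}.$$
Split according to $W\le3$ or $2+2^j<W\le2+2^{j+1}$, $j\ge0$. For every $n>0$,
$$Ee^{-n/(1+W)^2}\le e^{-n/16}+CN^{1-q}\sum_{j\ge0}2^{-jq}e^{-n4^{-j}/25}\le e^{-n/16}+CN^{1-q}n^{-q/2}.$$
Taking $n=\kappa Nt^3$ in (4.3) proves the upper bound in (6.1).

*2. General tails.* Assume only that $-\log\bar F(M)\ge\kappa\psi(M)$ for large $M$. Then $\psi(|\varepsilon_1|)$ has an exponential moment. By the Cauchy–Schwarz inequality,
$$m_\psi=E\big[|\varepsilon_1|e^{s\psi(|\varepsilon_1|)}\big]<\infty\quad\text{for some }s>0.$$

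Put $X_j=\min(w_j|\varepsilon_j|/2,\,M)$ and $\vartheta=s\psi(M)/M$. Concavity gives $\vartheta X_j\le s\psi(X_j)\le s\psi(|\varepsilon_j|)$. From $e^y\le1+ye^y$ we obtain $Ee^{\vartheta X_j}\le1+\vartheta w_jm_\psi/2$. For $M\ge2Nm_\psi$, therefore,
$$P\{W\ge2M/N\}=P\Big\{\sum X_j\ge M\Big\}\le e^{-\vartheta(M-Nm_\psi)}\le e^{-s\psi(M)/2}.$$
If also $M\ge N$, (4.3) gives
$$P_N\le Ce^{-s\psi(M)/2}+Ce^{-\kappa N^3/M^2}.$$
Since $\psi$ grows at most linearly, $M_N\ge\kappa N$ for large $N$. Taking $M=AM_N$ with a large constant $A$ yields $P_N\le Ce^{-\kappa\psi(M_N)}$. This is the upper bound on $P_N$ in (*ii*). The choice $\psi(M)=M$ proves sufficiency in (*i*). $\square$

### E. Proof of Theorem 5

We construct a deterministic list of noise records which, with high probability, contains an approximation to the true one. Let $\tau$ be a positive integer, and discard the indices $j$ with $w_j=0$.

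Consider the finitely supported integer sequences $s=\{s_j\}$ whose non-zero entries have modulus at least $\tau$. Define
$$\Pi(s)=\prod_{j:\,s_j\ne0}\frac{w_j}{s_j^2},\qquad z_k^{(s)}=\sum_j\omega_{k-j}\frac{s_j}{w_j},\qquad\mathcal L=\{s:\Pi(s)\ge e^{-8N/\tau}\}.$$
The list $\mathcal L$ contains $s=0$. As $\sum_{|l|\ge\tau}l^{-2}\le4/\tau$,
$$\sum_s\Pi(s)\le\prod_j(1+4w_j/\tau)\le e^{8N/\tau},\qquad\text{so that}\qquad\#\mathcal L\le e^{16N/\tau}. \tag{A.5}$$

Let $Q_j=0$ if $|w_j\varepsilon_j|<\tau$. Otherwise let $Q_j$ be $w_j\varepsilon_j$ rounded towards zero. The sequence $Q$ is finitely supported almost surely, because $W<\infty$. Also $E|Q_j|\le w_j^2/\tau$. Independence and Fatou's lemma give
$$E\,\Pi(Q)^{-1/2}\le\prod_j\big(1+w_j^{-1/2}E|Q_j|\big)\le\exp\Big(\frac1\tau\sum_jw_j^{3/2}\Big)\le e^{3N/\tau}.$$
By Markov's inequality, $P\{Q\notin\mathcal L\}\le e^{-N/\tau}$.

The remainders $\rho_j=|w_j\varepsilon_j-Q_j|$ are independent and satisfy $\rho_j\le\min(w_j|\varepsilon_j|,\tau)$. Since $e^y\le1+2y$ on $[0,1]$, we have $E\exp(\sum\rho_j/\tau)\le e^{4N/\tau}$. Hence $P\{\sum\rho_j>5N\}\le e^{-N/\tau}$.

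Moreover $\sum_{k=1}^N|z_k-z_k^{(Q)}|\le\sum_j\rho_j$. So, with probability at least $1-2e^{-N/\tau}$,
$$\min_{s\in\mathcal L}\frac1N\sum_{k=1}^N|Y_k-z_k^{(s)}|\le K^2+5\le6K^2. \tag{A.6}$$

Let $\hat s$ be the first minimizer in a fixed ordering of $\mathcal L$. Define $T$ by applying (4.1) to the outputs $Y_k-z_k^{(\hat s)}$, with $u=u_0/3$ and the least $m$ allowed by (4.2). Under (A.6), these outputs satisfy the condition $uS_N\le1/4$.

For each fixed $s$, Lemma 1 applies conditionally on the innovations, with noise $z-z^{(s)}$. It gives a bound $Ce^{-\kappa_1Nt^r}$, where we may take $\kappa_1\le1$. By (A.5) and the union bound,
$$P\{|T-\theta|\ge t\}\le2e^{-N/\tau}+C\exp(16N/\tau-\kappa_1Nt^r).$$
The choice $\tau=\lceil17/(\kappa_1t^r)\rceil$ completes the proof. $\square$

## APPENDIX B

All lower bounds compare $\mu=g$ with $\mu=-g$. An estimate $T$ defines a guess, namely the sign of $Tg(x)$, with ties resolved arbitrarily. A wrong guess implies $|T-\theta|\ge|g(x)|$.

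### A. Proof of Lemma 2

*1. A shift inequality.* Let $\varphi(s)=\cos(\pi s/2)$ on $[-1,1]$ and $\varphi=0$ elsewhere. Then $\int\varphi^2=1$ and $\int(\varphi')^2=\pi^2/4$. For $|h|\le1/\pi$,
$$\int\varphi(s-h)\varphi(s+h)\,ds=1-\tfrac12\|\varphi(\cdot-h)-\varphi(\cdot+h)\|_2^2\ge1-\tfrac12\pi^2h^2\ge e^{-\pi^2h^2}.$$
Let $V\in\mathbb R^N$ have independent coordinates with density $\varphi^2$, and let $h$ now be a vector with $\|h\|_\infty\le1/\pi$. By (3.3), any guess of a fair sign from the observation $V\pm h$ errs with probability at least
$$\tfrac14\exp(-2\pi^2\|h\|_2^2). \tag{B.1}$$

*2. The event $\Omega$.* For $-N<j\le0$ let
$$\Omega_j=\Big\{|\varepsilon_j|\ge M,\ \sum_{-2N<n\le N,\ n\ne j}|\varepsilon_n|\le M/2\Big\}.$$
These $N$ events are disjoint. By independence, Markov's inequality and (5.2), each has probability at least $\bar F(M)/2$. Let $\Omega$ be their union.

*3. Reduction to a shift.* Condition on all inputs and all innovations, and suppose that $\Omega_j$ occurs. Put $V_l=U_{l-j}$ for $l=1,\dots,N$, noting that $1\le l-j<2N$. Condition also on the remaining $U_p$. Then
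$$Y=Y^\circ\pm G+\frac\eta{2N}\mathcal TV,\qquad G_k=\sum_p\gamma_pg(x_{k-p}),\qquad\mathcal T_{kl}=\varepsilon_{j+k-l},$$
where the vectors $Y^\circ$, $G$ and the matrix $\mathcal T$ are fixed by the conditioning.

The diagonal of $\mathcal T$ equals $\varepsilon_j$. Its off-diagonal part has absolute row and column sums at most $M/2$. Hence $\mathcal T$ is invertible, and $\|\mathcal T^{-1}\|\le2/M$ in both the Euclidean and the maximum operator norms.

Observing $Y$ is thus equivalent to observing $V\pm h$, with $h=(2N/\eta)\mathcal T^{-1}G$. By (5.2),
$$\|h\|_\infty\le\frac{4NK\sup|g|}{\eta M}\le\frac1\pi,\qquad\|h\|_2^2\le\frac{16N^2}{\eta^2M^2}\|G\|_2^2.$$
The vector $G$ is independent of $\Omega$, and $E\|G\|_2^2\le NK^2Eg^2(x_1)$ by Minkowski's inequality. Now (B.1) and Jensen's inequality give (5.3). $\square$

### B. Proof of Theorem 2

Take $g=cR$. Choose $N_1<N_2<\cdots$ with $\alpha_{N_l}\le16^{-l}$, and put $\eta_l=2^{-l}\eta$ and $M_l=2^lN_l^{3/2}$. Let $\varepsilon_1$ take each of the values $\pm M_l$, $l\ge1$, with probability $2^{-l-1}M_l^{-2}$, and the value $0$ otherwise. Its variance is one.

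Add to the unit impulse an independent perturbation of the form (5.1) for every $l$, with parameters $(N_l,\eta_l)$. Every realization has $\omega_0=1$ and $\sum_{p\ge1}|\omega_p|\le\eta$. Draw the sign of the characteristic at random.

Since $\eta_lM_l=\eta N_l^{3/2}$, condition (5.2) holds for large $l$. Lemma 2 then supplies an event $\Omega^{(l)}$, which does not depend on the filter or the sign, with
$$P(\Omega^{(l)})\ge\tfrac12\,8^{-l}N_l^{-2}.$$
For a given filter and sign, put
$$\beta_l=P\{|T_{N_l}-\theta|\ge|\theta|\mid\Omega^{(l)}\}.$$
Apply Lemma 2 conditionally on all perturbations other than the $l$th. It shows that the average of $\beta_l$ over the filter and the sign is at least
$$\kappa_0=\tfrac14\exp\big(-32\pi^2K^2Eg^2(x_1)/\eta^2\big)>0.$$

As $0\le\beta_l\le1$, the reverse Fatou lemma gives $E\limsup_l\beta_l\ge\kappa_0$. Hence some fixed filter and sign have $\limsup_l\beta_l>0$. For this system, the ratio in the theorem is at least $2^{l-1}\beta_l$ at $N=N_l$. $\square$

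### C. Lower Bounds in Theorems 3 and 4

Take $f$ uniform on $[-2|x|,2|x|]$, $\gamma_p=0$ for $p\ne0$, and
$$g(v)=(t-|v-x|)_+-(t-|v+x|)_+. \tag{B.2}$$
The function $g$ is odd and 1-Lipschitz, so both $g$ and $-g$ are admissible under either normalization. Moreover
$$g(x)=\sup|g|=t,\qquad Eg^2(x_1)=\frac{t^3}{3|x|}.$$

First take white Gaussian noise whose variance $\sigma^2$ is chosen so that $E|\varepsilon_1|^q=1$. Given the inputs, (3.3) equals $\frac14\exp(-\sum_kg^2(x_k)/\sigma^2)$. Jensen's inequality gives the exponential term on the left of (6.1).

Next use Lemma 2 with $\eta=1$ and $\omega^\circ$ the unit impulse. All resulting filters satisfy (*a*). For every innovation law $F$,
$$P_N(t;\{F\})\ge\frac N8\bar F(M)\exp\Big(-\frac{CN^3t^3}{M^2}\Big)\quad\text{if }M\ge N\max(12E|\varepsilon_1|,4\pi K). \tag{B.3}$$

For Theorem 3, put $M=4\pi KN(Nt^3)^{1/2}$. Let $\varepsilon_1=\pm M$ with probability $M^{-q}/2$ each, and $\varepsilon_1=0$ otherwise. This law belongs to $\mathcal F_q$, and (B.3) gives the polynomial term in (6.1).

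For Theorem 4(*ii*), take $M=AM_N$ with a large constant $A$. Concavity gives $\psi(M)\le A\psi(M_N)$. Hence (B.3) yields $P_N\ge e^{-C\psi(M_N)}$ for large $N$.

For necessity in Theorem 4(*i*), suppose that $P_N\le e^{-bN}$ for some $b>0$ and all large $N$. Take $M=AN$, with $A$ so large that (B.3) applies and $Ct^3/A^2\le b/2$. Then $\bar F(AN)\le8e^{-bN/2}$ for all large $N$, so $|\varepsilon_1|$ has an exponential moment. $\square$

### D. Proof of Theorem 6

Keep $f$, $\gamma$ and $g$ from part C. The Gaussian noise used there is uncorrelated and, for $q=2$, has variance one. Only the polynomial term needs proof.

*1. The filter.* Let $L=4N+1$ and define
$$b(\zeta)=\frac1{6N}\sum_{p=1}^{2N}U_p\zeta^p,\qquad\tilde b(\zeta)=\zeta^Lb(1/\zeta),\qquad\sum_{p\ge0}\omega_p\zeta^p=\frac{\zeta^L+b(\zeta)}{1+\tilde b(\zeta)}.$$
On $|\zeta|=1$ the numerator and denominator have equal modulus. The filter therefore maps innovations of variance one to uncorrelated noise of variance one.

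Expand the quotient as $\sum_{n\ge0}(\zeta^L+b)(-\tilde b)^n$. The $n$th term has degree at most $(n+1)L$, and the moduli of its coefficients sum to at most $\frac43\,3^{-n}$. The polynomial $\tilde b$ contains only powers above $2N$. Consequently
$$\sum_p|\omega_p|\le2,\qquad\sum_{p>NL}|\omega_p|\le2\cdot3^{-N},\qquad\omega_p=\frac{U_p}{6N}\quad(1\le p\le2N). \tag{B.4}$$

*2. The innovations.* Put $M=24N(Nt^3)^{1/2}$ and $\varepsilon_k=\varepsilon_k'+\varepsilon_k''$, with independent parts. The first is $\mathcal N(0,1/2)$. The second equals $\pm M$ with probability $1/(4M^2)$ each, and $0$ otherwise. Thus $E\varepsilon_k^2=1$.

For every value of $U$, the filtered Gaussian part $z'_k=\sum_p\omega_p\varepsilon'_{k-p}$ is i.i.d. $\mathcal N(0,1/2)$. Hence $z'$ is independent of $U$, $\varepsilon''$, the inputs and the sign.

Let $\Omega$ be the event that exactly one $\varepsilon_n''$ with $-NL<n\le N$ is non-zero and that its index $j$ lies in $(-N,0]$. As $N(L+1)\le6N^2\le M^2$,
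$$P(\Omega)\ge\frac N{2M^2}\Big(1-\frac{N(L+1)}{2M^2}\Big)\ge\frac N{4M^2}=\frac1{2304\,N^2t^3}. \tag{B.5}$$

*3. Testing the sign.* On $\Omega$, (B.4) gives
$$Y_k=\pm g(x_k)+\frac{\varepsilon_j''}{6N}U_{k-j}+z_k'+\rho_k,\qquad|\rho_k|\le2M3^{-N},$$
where $\rho$ is a function of $U$ and $\varepsilon''$. Given $U$, $\varepsilon''$, the inputs and the sign, the vector $Y$ is Gaussian with covariance $I/2$. Deleting $\rho$ therefore changes its law by at most $\|\rho\|_2\le48N^23^{-N}$ in total variation.

After this deletion, condition on $\varepsilon''$, $z'$ and the inputs. The observation is equivalent to $V\pm h$, where $V_k=U_{k-j}$ and $h_k=6Ng(x_k)/\varepsilon''_j$. Here
$$\|h\|_\infty\le\frac14,\qquad E\|h\|_2^2=\frac1{48|x|}.$$
By (B.1) and Jensen's inequality, every guess in the original experiment errs, given $\Omega$, with probability at least
$$\tfrac14\exp\big(-\pi^2/(24|x|)\big)-48N^23^{-N}.$$
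This is bounded away from zero for large $N$. Multiplying by (B.5) proves the theorem. $\square$
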